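\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}

\title{A Block-by-Block Convergence Proof for the Linearized Alternating Direction Method with Adaptive Penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The linearized alternating direction method with adaptive penalty (LADMAP) solves convex programs in which two blocks of variables are tied by a linear constraint. Lin, Liu and Su proved that it converges to a KKT point for every non-decreasing and bounded sequence of penalties. The usual proofs of such results treat the two blocks jointly, and must then remove a cross term or introduce an auxiliary sequence. In this paper, we treat the blocks one at a time. A single three-vector identity shows that each block update decreases a sum of squares. The square that the first update produces is the one that the second consumes, so no cross term arises. The proof is self-contained, and uses only that subdifferentials are monotone and have closed graphs. A few more lines cover the boundary values of the linearization parameters, one of which occurs in the LADMAP solver for low-rank representation.
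\end{abstract}

\section{Introduction}
Sparse and low-rank models in machine learning often lead to the convex program
\begin{equation}
\min_{\x,\y}\ f(\x)+g(\y),\quad s.t.\quad \cA\x+\cB\y=\bc,\label{eq:problem}
\end{equation}
with linear mappings $\cA$ and $\cB$. Low-rank representation (LRR)~\cite{LRR} is one example. The alternating direction method (ADM)~\cite{Boyd} is a standard solver for (\ref{eq:problem}), but its subproblems can be expensive. The LADMAP algorithm of Lin, Liu and Su~\cite{LLS} replaces each subproblem by one proximal step and lets the penalty grow. Their main result, Theorem~3 of~\cite{LLS}, is that the whole sequence of iterates converges to a Karush-Kuhn-Tucker (KKT) point.

Several analyses of closely related methods are available. He et al.~\cite{HLHY} allowed variable penalty and proximal parameters for monotone variational inequalities. He and Yuan~\cite{HY} gave a concise treatment of ADM with a fixed penalty and one linearized block, by means of an auxiliary primal-dual sequence. Gon\c{c}alves et al.~\cite{GMA} used such a sequence to obtain rates when both blocks have proximal terms and the metrics vary. With a fixed penalty, ADM can also be viewed as a proximal point method~\cite{EB,LY}. For Douglas-Rachford splitting, which corresponds to ADM without linearization, Svaiter~\cite{Svaiter} gave a streamlined proof, and Lorenz and Tran-Dinh~\cite{LT} extended it to variable step sizes.

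Our work is closest to~\cite{LLS}, \cite{HY} and~\cite{Svaiter}. We keep the Lyapunov function of~\cite{LLS}, and we finish with the classical Fej\'er monotonicity argument. The simplification lies in the main step, which is to show that this function decreases. It comes from the identity
\begin{equation}
2\langle\bv,\bv+\bp+\bq\rangle=\|\bv+\bp\|^2+\|\bv+\bq\|^2-\|\bp\|^2-\|\bq\|^2,\label{eq:id}
\end{equation}
which one checks by expanding the right hand side. The case $\bq=\mathbf{0}$ is the textbook reason why proximal mappings are firmly nonexpansive (see~\cite{Minty} and Lemma~1.2 of~\cite{Svaiter}). Our observation is that in the $\x$-update, the multiplier and the other block should be kept apart, as $\bp$ and $\bq$. This has three benefits. First, both blocks are handled by the same one-line computation. Second, the two resulting inequalities contain only squares and are simply added, with no cross term, auxiliary sequence or operator on a product space. Third, the squares left over are exactly those needed to pass to the limit in the KKT conditions.

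\section{Linearized ADM with Adaptive Penalty}
\subsection{The Problem}
All spaces are finite dimensional real inner product spaces, and $f$ and $g$ are proper, closed and convex. We write $\cA^*$ for the adjoint of $\cA$ and $\|\cA\|$ for its operator norm. A KKT point of (\ref{eq:problem}) is a triple $(\x^*,\y^*,\lambda^*)$ with
\begin{equation}
\cA\x^*+\cB\y^*=\bc,\qquad -\cA^*\lambda^*\in\partial f(\x^*),\qquad -\cB^*\lambda^*\in\partial g(\y^*).\label{eq:kkt}
\end{equation}
We assume that one exists, which is of course necessary for convergence to one. These standing assumptions are implicit in~\cite{LLS}.

We need two facts about the subdifferential of a proper closed convex function $h$. It is \emph{monotone}: $\langle\bv-\bv',\mathbf{s}-\mathbf{s}'\rangle\geq0$ whenever $\mathbf{s}\in\partial h(\bv)$ and $\mathbf{s}'\in\partial h(\bv')$. This is the sum of two subgradient inequalities. It also has a \emph{closed graph}, because the subgradient inequality passes to the limit by the lower semicontinuity of $h$.

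\subsection{The Iteration}
Given $\eta_A,\eta_B>0$, penalties $\beta_k>0$ and any starting point $(\x_0,\y_0,\lambda_0)$, LADMAP computes
\begin{align}
\x_{k+1}&=\arg\min_{\x}\ f(\x)+\frac{\beta_k\eta_A}{2}\Big\|\x-\x_k+\frac{\cA^*\big(\lambda_k+\beta_k(\cA\x_k+\cB\y_k-\bc)\big)}{\beta_k\eta_A}\Big\|^2,\label{eq:x}\\
\y_{k+1}&=\arg\min_{\y}\ g(\y)+\frac{\beta_k\eta_B}{2}\Big\|\y-\y_k+\frac{\cB^*\big(\lambda_k+\beta_k(\cA\x_{k+1}+\cB\y_k-\bc)\big)}{\beta_k\eta_B}\Big\|^2,\label{eq:y}\\
\lambda_{k+1}&=\lambda_k+\beta_k(\cA\x_{k+1}+\cB\y_{k+1}-\bc).\label{eq:lambda}
\end{align}
Both subproblems have unique solutions by strong convexity. A particular rule for updating $\beta_k$ is proposed in~\cite{LLS}, but the theorem there does not depend on it, and neither does our proof.

\subsection{Convergence of LADMAP}
Define
\[
\cP=\eta_A\cI-\cA^*\cA,\qquad \cQ=\eta_B\cI-\cB^*\cB,\qquad \br_k=\cA\x_{k+1}+\cB\y_k-\bc,
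\]
where $\cI$ is the identity. We write $\langle\bv,\bv'\rangle_{\cP}=\langle\bv,\cP\bv'\rangle$ and $\|\bv\|_{\cP}^2=\langle\bv,\bv\rangle_{\cP}$, and likewise for $\cQ$. Identity (\ref{eq:id}) holds for these symmetric bilinear forms too. We first record what the two subproblems say.

\begin{prop}\label{prop:opt}
For every $k\geq0$,
\begin{align}
-\beta_k\cP(\x_{k+1}-\x_k)-\cA^*(\lambda_k+\beta_k\br_k)&\in\partial f(\x_{k+1}),\label{eq:optx}\\
-\beta_k\cQ(\y_{k+1}-\y_k)-\cB^*\lambda_{k+1}&\in\partial g(\y_{k+1}).\label{eq:opty}
\end{align}
\end{prop}
\begin{proof}
These are the optimality conditions of (\ref{eq:x}) and (\ref{eq:y}), in which the arguments of $\cA^*$ and $\cB^*$ equal $\lambda_k+\beta_k\br_k-\beta_k\cA(\x_{k+1}-\x_k)$ and $\lambda_{k+1}-\beta_k\cB(\y_{k+1}-\y_k)$, respectively.
\end{proof}

Given a KKT point, let $(\bar\x_k,\bar\y_k,\bar\lambda_k)=(\x_k-\x^*,\y_k-\y^*,\lambda_k-\lambda^*)$ be the errors, and let
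\[
V_k=\|\bar\x_k\|_{\cP}^2+\|\bar\y_k\|_{\cQ}^2+\|\cB\bar\y_k\|^2+\|\bar\lambda_k/\beta_k\|^2.
\]

\begin{prop}\label{prop:descent}
If $\beta_{k+1}\geq\beta_k$, then for every KKT point,
\begin{equation}
V_{k+1}+\|\x_{k+1}-\x_k\|_{\cP}^2+\|\y_{k+1}-\y_k\|_{\cQ}^2+\|\br_k\|^2\leq V_k.\label{eq:descent}
\end{equation}
\end{prop}
\begin{proof}
Put $\ba=\cA\bar\x_{k+1}$, $\bb_k=\cB\bar\y_k$ and $\bu=\bar\lambda_k/\beta_k$. Since $\cA\x^*+\cB\y^*=\bc$, we have $\br_k=\ba+\bb_k$ and $\bar\lambda_{k+1}/\beta_k=\bb_{k+1}+\ba+\bu$. Comparing (\ref{eq:optx}) and (\ref{eq:opty}) with (\ref{eq:kkt}) by monotonicity, and dividing by $\beta_k$, we get
\begin{align*}
\langle\bar\x_{k+1},\bar\x_{k+1}-\bar\x_k\rangle_{\cP}+\langle\ba,\ \ba+\bu+\bb_k\rangle&\leq0,\\
\langle\bar\y_{k+1},\bar\y_{k+1}-\bar\y_k\rangle_{\cQ}+\langle\bb_{k+1},\ \bb_{k+1}+(\ba+\bu)\rangle&\leq0.
\end{align*}
Apply (\ref{eq:id}) to the four inner products, with $(\bp,\bq)=(\bu,\bb_k)$ in $\langle\ba,\ba+\bu+\bb_k\rangle$ and with $\bq=\mathbf{0}$ in the other three. The two lines become
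\begin{align}
\|\bar\x_{k+1}\|_{\cP}^2+\|\x_{k+1}-\x_k\|_{\cP}^2+\|\ba+\bu\|^2+\|\br_k\|^2&\leq\|\bar\x_k\|_{\cP}^2+\|\bu\|^2+\|\bb_k\|^2,\label{eq:halfx}\\
\|\bar\y_{k+1}\|_{\cQ}^2+\|\y_{k+1}-\y_k\|_{\cQ}^2+\|\bar\lambda_{k+1}/\beta_k\|^2+\|\bb_{k+1}\|^2&\leq\|\bar\y_k\|_{\cQ}^2+\|\ba+\bu\|^2.\label{eq:halfy}
\end{align}
Add them, cancel $\|\ba+\bu\|^2$, and use $\|\bar\lambda_{k+1}/\beta_{k+1}\|\leq\|\bar\lambda_{k+1}/\beta_k\|$.
\end{proof}

The theorem of Lin, Liu and Su now follows by compactness.

\begin{theorem}\label{thm:main}
Suppose that $0<\beta_0\leq\beta_1\leq\cdots\leq\beta_{\max}<\infty$, $\eta_A>\|\cA\|^2$ and $\eta_B>\|\cB\|^2$. Then the iterates $(\x_k,\y_k,\lambda_k)$ of (\ref{eq:x})-(\ref{eq:lambda}) converge, and their limit is a KKT point of (\ref{eq:problem}).
\end{theorem}
The remaining lines of the proof are in Appendix~\ref{app:main}.

\section{Applying the Proof to LRR}
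\subsection{The Boundary Case}
For a data matrix $\mathbf{X}$ and a weight $\mu>0$, the LRR problem~\cite{LRR} is
\[
\min_{\mathbf{E},\mathbf{Z}}\ \mu\|\mathbf{E}\|_{2,1}+\|\mathbf{Z}\|_*,\quad s.t.\quad \mathbf{E}+\mathbf{X}\mathbf{Z}=\mathbf{X}.
\]
It has a KKT point, because the objective is finite, convex and coercive, and the constraint is affine and feasible. Algorithm~2 of~\cite{LLS} updates $\mathbf{E}$ without linearization. This is (\ref{eq:x}) with $\x=\mathbf{E}$, $\cA=\cI$ and $\eta_A=1=\|\cA\|^2$, which lies just outside the hypotheses of Theorem~\ref{thm:main}. However, Proposition~\ref{prop:descent} did not use the strict inequalities, and they can be dropped.

\begin{prop}\label{prop:boundary}
Theorem~\ref{thm:main} remains true for all positive $\eta_A\geq\|\cA\|^2$ and $\eta_B\geq\|\cB\|^2$.
\end{prop}
The proof is in Appendix~\ref{app:boundary}. In particular, the LRR solver converges when its singular value shrinkage is computed exactly. For a fixed penalty, Proposition~\ref{prop:boundary} is known from the analysis of semi-proximal ADM by Fazel et al.~\cite{FPST}.

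\subsection{Comparison with Other Proofs}
The proof in~\cite{LLS} works with two auxiliary multiplier sequences and defers the decrease of $V_k$ to supplementary material. It also proves that $\lambda_{k+1}-\lambda_k\to0$, and compares objective values at an accumulation point. We need no auxiliary multipliers, multiplier increments or objective values.

The concise proofs in the later literature first combine the two monotonicity inequalities and then form squares. For LADMAP, this order leaves the cross term $\beta_k^{-1}\langle\cB(\y_{k+1}-\y_k),\lambda_{k+1}-\lambda_k\rangle$. In~\cite{Svaiter,LT}, the corresponding term is isolated by regrouping inner products and is then absorbed by completing a square. In~\cite{HY,GMA}, the iteration is rewritten in terms of a monotone operator on the primal-dual space, an auxiliary point and a block metric, and the distances from the auxiliary point to two consecutive iterates are then compared. Estimates of the form (\ref{eq:descent}) are thus known, and we do not claim the estimate itself. What we remove is the work of deriving it. Forming the squares first turns the monotonicity inequalities directly into (\ref{eq:halfx}) and (\ref{eq:halfy}), and only an addition remains.

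The proximal point viewpoint~\cite{EB,LY} is short once the change of variables has been verified and the convergence of the proximal point method is granted. However, its variables or its metric depend on the penalty, so a varying penalty calls for a further argument. In our proof it costs only the last inequality in the proof of Proposition~\ref{prop:descent}. The cited works also obtain results that we do not pursue, such as convergence rates, non-monotone penalties and weak convergence in Hilbert spaces.

\section{Conclusions}
We have reproved the convergence theorem for LADMAP under its original hypotheses. The descent of the Lyapunov function splits into one inequality for each block, and both come from monotonicity and the identity (\ref{eq:id}). The blocks interact only through one square, which cancels. The same two inequalities cover the boundary parameter used in the solver for LRR.

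\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
Since $\cP$ and $\cQ$ are positive definite and $\beta_0\leq\beta_k\leq\beta_{\max}$, the quantity $V_k$ lies between two fixed positive multiples of $\|\bar\x_k\|^2+\|\bar\y_k\|^2+\|\bar\lambda_k\|^2$. So summing (\ref{eq:descent}) for one KKT point shows that the iterates are bounded and that
\[
\x_{k+1}-\x_k\to0,\qquad \y_{k+1}-\y_k\to0,\qquad \br_k\to0.
\]

\textbf{1.} Choose a subsequence $(\x_{k_j},\y_{k_j},\lambda_{k_j})\to(\x^\infty,\y^\infty,\lambda^\infty)$. Then $\x_{k_j+1}\to\x^\infty$ too, so $\br_{k_j}\to0$ gives $\cA\x^\infty+\cB\y^\infty=\bc$. As the graphs are closed and $\beta_k$ is bounded, (\ref{eq:optx}) at $k=k_j$ and (\ref{eq:opty}) at $k=k_j-1$ give $-\cA^*\lambda^\infty\in\partial f(\x^\infty)$ and $-\cB^*\lambda^\infty\in\partial g(\y^\infty)$. Hence the limit is a KKT point.

\textbf{2.} Now form $V_k$ with this KKT point. Then $V_{k_j}\to0$, and $V_k$ is non-increasing by (\ref{eq:descent}). So $V_k\to0$, that is, $(\x_k,\y_k,\lambda_k)\to(\x^\infty,\y^\infty,\lambda^\infty)$.
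\end{proof}

\section{Proof of Proposition~\ref{prop:boundary}}\label{app:boundary}
\begin{proof}
Now $\cP$ and $\cQ$ are positive semidefinite. For every KKT point, the definition of $V_k$ gives $\eta_B\|\bar\y_k\|^2\leq V_k$ and $\|\bar\lambda_k\|^2\leq\beta_{\max}^2V_k$, and (\ref{eq:descent}) gives
\[
\eta_A\|\bar\x_{k+1}\|^2=\|\bar\x_{k+1}\|_{\cP}^2+\|\br_k-\cB\bar\y_k\|^2\leq V_{k+1}+2\|\br_k\|^2+2V_k\leq4V_k.
\]
So the triples $(\x_{k+1},\y_k,\lambda_k)$ are bounded, and they converge to any KKT point for which $V_k\to0$.

Summing (\ref{eq:descent}) shows that $\|\x_{k+1}-\x_k\|_{\cP}$, $\|\y_{k+1}-\y_k\|_{\cQ}$ and $\br_k$ tend to zero. So do $\cP(\x_{k+1}-\x_k)$ and $\cQ(\y_{k+1}-\y_k)$, because $\|\cP\bv\|^2\leq\eta_A\|\bv\|_{\cP}^2$ and $\|\cQ\bv\|^2\leq\eta_B\|\bv\|_{\cQ}^2$. Choose a subsequence $(\x_{k_j+1},\y_{k_j},\lambda_{k_j})\to(\x^\infty,\y^\infty,\lambda^\infty)$. Passing to the limit in $\br_{k_j}$, (\ref{eq:optx}) and (\ref{eq:opty}) as in Appendix~\ref{app:main} shows that this limit is a KKT point. Moreover,
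\[
\|\x_{k_j}-\x^\infty\|_{\cP}\leq\|\x_{k_j+1}-\x_{k_j}\|_{\cP}+\|\x_{k_j+1}-\x^\infty\|_{\cP}\to0.
\]
Thus $V_{k_j}\to0$ for this KKT point, and $V_k\to0$ by (\ref{eq:descent}).
\end{proof}

\begin{thebibliography}{99}
\bibitem{Boyd} S.~Boyd, N.~Parikh, E.~Chu, B.~Peleato, and J.~Eckstein. Distributed optimization and statistical learning via the alternating direction method of multipliers. \emph{Foundations and Trends in Machine Learning}, 3:1--122, 2011.

\bibitem{EB} J.~Eckstein and D.~P. Bertsekas. On the Douglas-Rachford splitting method and the proximal point algorithm for maximal monotone operators. \emph{Math. Program.}, 55:293--318, 1992.

\bibitem{FPST} M.~Fazel, T.~K. Pong, D.~Sun, and P.~Tseng. Hankel matrix rank minimization with applications to system identification and realization. \emph{SIAM J. Matrix Anal. Appl.}, 34:946--977, 2013.

\bibitem{GMA} M.~L.~N. Gon\c{c}alves, J.~G. Melo, and M.~Marques Alves. Pointwise and ergodic convergence rates of a variable metric proximal ADMM. arXiv:1702.06626, 2017.

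\bibitem{HLHY} B.~He, L.-Z. Liao, D.~Han, and H.~Yang. A new inexact alternating directions method for monotone variational inequalities. \emph{Math. Program.}, 92:103--118, 2002.

\bibitem{HY} B.~He and X.~Yuan. On the $O(1/n)$ convergence rate of the Douglas-Rachford alternating direction method. \emph{SIAM J. Numer. Anal.}, 50:700--709, 2012.

\bibitem{LLS} Z.~Lin, R.~Liu, and Z.~Su. Linearized alternating direction method with adaptive penalty for low-rank representation. In \emph{NIPS}, 2011. arXiv:1109.0367.

\bibitem{LRR} G.~Liu, Z.~Lin, and Y.~Yu. Robust subspace segmentation by low-rank representation. In \emph{ICML}, 2010.

\bibitem{LT} D.~A. Lorenz and Q.~Tran-Dinh. Non-stationary Douglas-Rachford and alternating direction method of multipliers: adaptive stepsizes and convergence. arXiv:1801.03765, 2018.

\bibitem{LY} H.~Lu and J.~Yang. On a unified and simplified proof for the ergodic convergence rates of PPM, PDHG and ADMM. arXiv:2305.02165, 2023.

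\bibitem{Minty} G.~J. Minty. Monotone (nonlinear) operators in Hilbert space. \emph{Duke Math. J.}, 29:341--346, 1962.

\bibitem{Svaiter} B.~F. Svaiter. A simplified proof of weak convergence in Douglas-Rachford method to a solution of the underlying inclusion problem. arXiv:1809.00967, 2018.
\end{thebibliography}

\end{document}
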